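# Perfect clustering of functional data from a single random start

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle, Hall and Pham (2019) proved that weighted $k$-means can separate two populations of curves asymptotically perfectly, using a projection that depends on the unknown means and covariance. We ask whether a local search finds such a projection, and how unequal the groups can be before it fails. We treat Gaussian populations with a common unknown covariance, whose mean contrasts satisfy those authors' divergence condition. The algorithm that updates the projection and the partition in turn is asymptotically described by an explicit recursion involving only the mixing proportions. For two populations, one run from a random start is asymptotically perfect if and only if the larger group is at most $2+\sqrt3$ times the smaller. For any number of populations, one run gives an asymptotically perfect split provided that no population has a majority. If the proportions are within a factor of two of each other, repeated splitting recovers all the populations and their number. The means need no hierarchical structure, and the number of basis functions can diverge at any rate slower than sample size.

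**Keywords:** discriminant analysis, global convergence, hierarchical clustering, Lloyd's algorithm, unbalanced mixture.

## 1 Introduction

We consider the problem of recovering, from unlabelled curves $X_1,\ldots,X_n$, the populations that generated them. Delaigle and Hall (2012) showed that labelled curves can sometimes be classified with vanishing error. In the Gaussian case, Berrendero et al. (2018) traced this to mutual singularity of the populations. Delaigle, Hall and Pham (2019), referred to below as DHP, obtained a counterpart for clustering. They introduced a scale-free version of the $k$-means criterion, and showed that it separates two populations along a suitable sequence of projections.

Those projections depend on the populations that we are trying to find. In practice the criterion is minimised by a local search, whose output is not covered by the theory. DHP also raise two concerns. They warn that the method can fail when group sizes are very different, and they suggest that more than two populations can be handled only if they are arranged hierarchically.

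We study both concerns for the search that alternates between the best projection for the current partition and a step of Lloyd's algorithm on that projection. The first has an exact answer. With two populations, the search succeeds from a random start precisely when the smaller proportion is at least $(3-\sqrt3)/6\approx0.211$. Below this value it ends, with non-vanishing probability, at a partition that cuts each population in half. For the second, we impose DHP's divergence condition on every contrast of the means. Then, however many populations there are, the search divides them into two groups without cutting any, as long as none has a majority.

## 2 Methodology for clustering

### 2.1 Weighted $k$-means and related methods

Write $g(\psi)=\int_{\mathcal I}g\psi$ for $g,\psi\in L_2(\mathcal I)$, and let $Q_r$ be the span of the first $r$ elements of a fixed orthonormal basis. Let $S\subseteq\{1,\ldots,n\}$ index the curves to be split; at first $S$ is the whole sample. For $v\in\mathbb R^S$, let $\bar v$ and $\|v\|^2$ be the averages of $v_i$ and $v_i^2$. We code a partition as a nonconstant $y\in\{0,1\}^S$.

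With one projection $\psi$, DHP's criterion $\widehat T_2(y\,|\,\psi)$ is the within-cluster variance of the $X_i(\psi)$'s divided by their total variance. This equals one minus their squared correlation with $y$. Let $H$ be the orthogonal projection onto
$$\mathcal L=\{(a+X_i(\psi))_{i\in S}:a\in\mathbb R,\ \psi\in Q_r\}.$$
Then
$$\hat t(y)\equiv\min_{\psi\in Q_r}\widehat T_2(y\,|\,\psi)=\frac{\|y-Hy\|^2}{\bar y(1-\bar y)},\tag{2.1}$$
and $Hy$ is, up to location and scale, the best projection of the data.

The quantity (2.1) is the two-group determinant criterion of Friedman and Rubin (1967), applied to the basis coefficients; see also Bach and Harchaoui (2007). Alternating between discriminant analysis and $k$-means is also an established idea (Ding and Li, 2007). What is lacking is a description of where the alternation ends.

Global analyses of Lloyd's algorithm and of EM exist for two Gaussian components with known covariance (Chaudhuri et al., 2009; Xu et al., 2016). For more components, randomly started EM can fail even with equal weights and known covariance (Jin et al., 2016). Guarantees then typically use surplus starting centres (Dasgupta and Schulman, 2007) or a good initial clustering (Lu and Zhou, 2016; Chen and Zhang, 2024).

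For unknown covariance, the closest work is that of Davis et al. (2021). They analyse a similar iteration for two equally likely components, started from a spectral estimator, and for more components they study a $k$-means program on whitened data. Wang et al. (2020) need no good start, but use a different loss and assume two equally likely components with kurtosis above the Gaussian value. Moment methods, such as that of Moitra and Valiant (2010), learn general Gaussian mixtures by quite different means.

For functional data, Cuesta-Albertos and Dutta (2023) obtain perfect clustering by a method that does not apply to pure location differences. Chakrabarty et al. (2025) obtain it for an oracle version of a recursive splitting method. We know of no earlier guarantee for a randomly started $k$-means iteration with unknown covariance and an arbitrary number of populations.

### 2.2 The alternating algorithm

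The cluster means of $Hy$ are $1-\hat t(y)(1-\bar y)$ and $\hat t(y)\bar y$. Assigning each projected curve to the nearer mean gives the partition
$$y_i^+=1\{(Hy)_i>\hat\tau\},\qquad\hat\tau=\tfrac12+\hat t(y)\big(\bar y-\tfrac12\big).\tag{2.2}$$
If $\hat t(y)=1$ we put $y^+=y$. As usual for Lloyd's algorithm, $\hat t(y^+)<\hat t(y)$ unless $y^+=y$, so the iteration terminates.

The *random start* is the customary one for $k$-means: draw two distinct curves at random from $S$, and assign every curve to the nearer of the two in $L_2(\mathcal I)$. A *run* applies (2.2) $m_n$ times to this start. We assume that
$$r=r_n\to\infty,\qquad r_n/n\to0,\qquad m_n\to\infty.\tag{2.3}$$
The value $m_n=\infty$, meaning iteration to termination, is allowed.

## 3 Theoretical properties of the algorithm

We assume that the pairs $(I_i,X_i)$ are independent copies of $(I,X)$, where
$$X=\nu_I+Z,\qquad P(I=k)=\rho_k>0,\quad k=1,\ldots,K.\tag{3.1}$$
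Here $Z$ is a centred Gaussian element of $L_2(\mathcal I)$, independent of $I$. Its covariance operator $\kappa$ is injective, with eigenvalues $\theta_j$ and eigenfunctions $\phi_j$. Put $\sigma_Z(\psi)^2=\operatorname{var}Z(\psi)$ and $\rho_{\max}=\max_k\rho_k$. Our separation condition is
$$\sum_{j=1}^\infty\theta_j^{-1}\Big\{\sum_{k=1}^Ka_k\nu_k(\phi_j)\Big\}^2=\infty\quad\text{whenever }a\ne0\text{ and }\sum_ka_k=0.\tag{3.2}$$

For $K=2$ this is DHP's condition (3.17). In general it says that no contrast of the means lies in the range of $\kappa^{1/2}$. That range has infinite codimension, so any means can be made to satisfy (3.2) by arbitrarily small changes in $L_2(\mathcal I)$.

### 3.1 Asymptotic limit of the iteration

Let $\hat u_k(y)$ be the proportion of the curves from population $k$ for which $y_i=1$, so that $\hat u(y)\in[0,1]^K$. We call the nonconstant elements of $\{0,1\}^K$ *corners*; they represent splits that cut no population. The *centre*, $(\frac12,\ldots,\frac12)$, represents splits that cut every population in half.

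A run is *asymptotically perfect* if the distance from its final $\hat u$ to the set of corners tends to zero in probability. It *can end at* $u^*$ if there is $\pi_0>0$ such that $\liminf_nP(|\hat u-u^*|<\epsilon)\ge\pi_0$ for all $\epsilon>0$.

For $v\in\mathbb R^K$ write $\bar v=\sum_k\rho_kv_k$ and $|v|^2=\overline{v^2}$, with functions of vectors applied coordinatewise. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\in[0,1]^K$ with $0<\bar u<1$, define
$$f(u)=\overline{\varphi\{\Phi^{-1}(u)\}},\qquad J(u)=\frac{\overline{u(1-u)}-f(u)^2}{\bar u(1-\bar u)},\qquad\tau(u)=\tfrac12+J(u)\big(\bar u-\tfrac12\big).$$
The limiting recursion, on $(0,1)^K$, is
$$u^{m+1}=\Phi\Big\{\frac{u^m-\tau(u^m)}{f(u^m)}\Big\}.\tag{3.3}$$
An *attractor* is a corner, or a fixed point of (3.3), that is a strict local minimiser of $J$ and is the limit of all orbits starting close enough to it.

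**Theorem 1.** *Assume* (2.3), (3.1) *and* (3.2). *With probability one, the following holds for all sequences $\psi_n\to\psi\neq0$ in $L_2(\mathcal I)$ and $c_n\to c$ in $\mathbb R$. Let $y^m$ be the iterates of* (2.2) *from $y_i^0=1\{X_i(\psi_n)>c_n\}$, and let $u^m$ be those of* (3.3) *from $u_k^0=\Phi[\{\nu_k(\psi)-c\}/\sigma_Z(\psi)]$.*

*(i) For each $m$, $\hat u(y^m)\to u^m$ and $\hat t(y^m)\to J(u^m)$ as $n\to\infty$.*

*(ii) If $u^m$ converges to an attractor $u^*$, then $\hat u(y^{m_n})\to u^*$ and $\hat t(y^{m_n})\to J(u^*)$.*

*The same holds on any sets $S_n$ that differ in $o(n)$ elements from $\{i\le n:I_i\in\mathcal K\}$, where $\mathcal K\neq\emptyset$. In that case only the populations in $\mathcal K$ are retained, with their proportions renormalised.*

The means, the covariance and the basis do not appear in (3.3). No lower bound on the eigenvalues is needed, and no rate of divergence in (3.2). By comparison, DHP verify their uniform approximation of the criterion for $r=o(n^c/\log n)$ with $c<1/2$, under a polynomial lower bound on the projected variances.

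### 3.2 Two populations

Let $K=2$, and let $t_2(\psi)$ be DHP's population criterion, minimised over partitions of the line. It has the form $t_2(\psi)=g\{\Delta(\psi)\}$, where
$$\Delta(\psi)=|\nu_1(\psi)-\nu_2(\psi)|/\sigma_Z(\psi)$$
is Fisher's measure of separation and the function $g$ depends only on $\rho_1$. Put $p_0=(3-\sqrt3)/6$ and $q_0=1-p_0$, so that $p_0q_0=1/6$ and $q_0/p_0=2+\sqrt3$.

**Theorem 2.** *Assume* (3.1) *with $K=2$. For the statements about runs, assume also* (2.3) *and* (3.2).

*(i) If $\rho_{\max}\le q_0$, then $g$ is strictly decreasing on $[0,\infty)$ and a run is asymptotically perfect. The random start can be replaced by any start as in Theorem 1 with $\nu_1(\psi)\ne\nu_2(\psi)$.*

*(ii) If $\rho_{\max}>q_0$, then $g(\Delta)>g(0)$ for all small $\Delta>0$, and a run can end at the centre.*

In case (i) the unlabelled criterion ranks all projections exactly as Fisher's labelled criterion does. This conclusion applies to any search method and any class of projections, and does not require (3.2). In case (ii) the criterion prefers pure noise to a weakly informative projection.

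The constant $p_0$ is familiar from projection pursuit, as the proportion at which the excess kurtosis of the mixture changes sign (Peña and Prieto, 2001; Radojičić et al., 2021). Kurtosis explains the behaviour of $g$ near zero when $\rho_{\max}\ne q_0$. The main content of (i) is that no obstruction arises at any larger separation. It also covers the critical proportion, where kurtosis carries no information.

## 4 Extension to more than two populations

With $K\ge3$, the recursion can have fixed points that cut some of the populations. The next theorem shows that they do not trap the algorithm unless one population has a majority.

**Theorem 3.** *Assume* (2.3), (3.1) *and* (3.2), *with $K\ge2$.*

*(i) If $\rho_{\max}\le1/2$, a run is asymptotically perfect.*

*(ii) Whatever the proportions, a run can end at each corner. If $\rho_{\max}>q_0$, it can also end at the centre.*

*(iii) For $K=3$ there are proportions with $\rho_{\max}<2/3$ for which a run is not asymptotically perfect.*

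To recover all the populations, make one run on the whole sample. If its output has $\hat t<1/4$, accept the split and treat each part in the same way, with a fresh random start. Otherwise declare the current set to be a cluster. Singletons are not split.

**Theorem 4.** *Assume* (2.3), (3.1) *and* (3.2), *with $K\ge1$. Suppose that $\rho_j\le(2+\sqrt3)\rho_k$ for all $j,k$, and that $\rho_j\le\rho_k+\rho_l$ for all distinct $j,k,l$. Both conditions hold if $\rho_{\max}\le2\min_k\rho_k$. Then, with probability tending to one, the procedure returns exactly $K$ clusters. After relabelling, the proportion of wrongly assigned curves tends to zero in probability.*

The threshold $1/4$ can be replaced by any constant in $(0,1-2/\pi)$. The theorem accounts for curves misplaced at early splits. This needs care, because under (3.2) such curves are arbitrarily extreme outliers, in Mahalanobis distance, at later splits.

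## 5 Discussion

For four populations, DHP's Theorem 4 assumes that, along a prescribed projection, the means form two pairs that are tight relative to the distance between the pairs. Under (3.2) no such arrangement is needed. Every division of the populations into two groups is an attractor, so the tree depends on the random starts although its leaves do not. On the other hand, DHP allow linearly dependent contrasts and non-Gaussian noise, which we exclude. Our statements about runs concern (2.2), and not the greedy rotation search in their implementation.

The model is fixed as $n$ grows, and we give no rates. In particular, there is no conflict with the conjecture of Davis et al. (2021) that efficient algorithms need, in the worst case, a sample size quadratic in the dimension. For a fixed functional model, the separation achieved by the random start does not shrink as $r$ increases.

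The threshold is exact for two populations. For general $K$, Theorem 3 places the best bound on $\rho_{\max}$ that guarantees a perfect run in $[1/2,2/3)$. We have not determined its value.

## A Technical arguments

Throughout, $G$ is a standard normal variable independent of $I$, $\Psi=\Phi-\frac12$, and $R(u)=\overline{u(1-u)}-f(u)^2$.

### A.1 Proof of Theorem 1

We fix a data sequence with two properties, each of which holds almost surely.

First, the empirical law of $(I_i,X_i)$ converges weakly to the law of $(I,X)$, together with the second moment of the norm of $X$. By uniform integrability, the empirical law on $S_n$ converges in the same sense to the law conditional on $I\in\mathcal K$.

Second,
$$\sup_{k,\ \psi\in Q_r,\ c}\Big|\frac1n\sum_{i=1}^n1\{I_i=k,X_i(\psi)\le c\}-P\{I=k,X(\psi)\le c\}\Big|\to0.\tag{A.1}$$
Indeed, the Vapnik–Chervonenkis inequality for half-spaces bounds the probability that the supremum exceeds $\epsilon$ by $8K\{en/(r+1)\}^{r+1}e^{-n\epsilon^2/32}$. This is summable because $r=o(n)$.

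Below, coordinates with index outside $\mathcal K$ are set to zero. We say that a sequence of partitions has *type* $u$ if $\hat u(y)\to u$ and $\hat t(y)\to J(u)$. All steps apply equally to subsequences.

*Step 1: functions of the label are nearly in $\mathcal L$.* We claim that
$$\big\{\big(\kappa^{1/2}\psi,\ (a+\nu_k(\psi))_{k\le K}\big):a\in\mathbb R,\ \psi\in\cup_rQ_r\big\}\ \text{ is dense in }L_2(\mathcal I)\times\mathbb R^K.\tag{A.2}$$
If $(h,b)$ is orthogonal to this subspace, then $\sum b_k=0$ and $\sum b_k\nu_k=-\kappa^{1/2}h$. Hence $b=0$ by (3.2), and so $h=0$.

Approximating $(0,b)$ shows that $E\{b_I-a-X(\psi)\}^2$ can be made arbitrarily small. Therefore the distance from $(b_{I_i})_{i\in S_n}$ to $\mathcal L$ tends to zero, for every $b\in\mathbb R^K$.

*Step 2: a lower bound.* Suppose that $\hat u(y)\to u$ with $0<\bar u<1$, and put $w=Hy$. Since $\|w\|\le1$, the empirical laws of $(I_i,y_i,w_i)$ are tight. Let $(I,Y,W)$ be a subsequential limit.

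By (A.1), the empirical distribution function of $w$ in population $k\in\mathcal K$ is uniformly within $o(1)$ of a normal one, whose variance does not depend on $k$. Thus we can write $W=b_I+\beta G$ with $\beta\ge0$. Since $P(Y=1\,|\,I=k)=u_k$, the Neyman–Pearson lemma gives $E(YG)\le f(u)$. Along the subsequence, therefore,
$$\liminf\|y-w\|^2\ge E(Y-W)^2\ge R(u)+|b-u|^2+\{\beta-f(u)\}^2.\tag{A.3}$$
In particular, $\liminf\hat t(y)\ge J(u)$.

*Step 3: threshold partitions.* Let $v\in\mathbb R^{S_n}$ be within $o(1)$ of $\mathcal L$. Suppose that the empirical law of $(I_i,v_i)$ converges, with second moments, to that of $(I,x_I+G)$. Put $y=1\{v>0\}$ and $u=\Phi(x)$, so that $\hat u(y)\to u$.

By Step 1, the vector with entries $u_{I_i}+f(u)(v_i-x_{I_i})$ is within $o(1)$ of $\mathcal L$. Its squared distance from $y$ tends to $R(u)$. With Step 2, this shows that $y$ has type $u$. Taking $v_i=\{X_i(\psi_n)-c_n\}/\sigma_Z(\psi)$ shows that $y^0$ has type $u^0$.

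*Step 4: one iteration.* If $y$ has type $u$, then (A.3) forces $b=u$ and $\beta=f(u)$ in every subsequential limit. Moreover, $\hat\tau\to\tau(u)$ and
$$\|w\|^2=\bar y-\|y-w\|^2\to\overline{u^2}+f(u)^2=EW^2.$$
If $u$ is in the open cube, apply Step 3 to $v=(w-\hat\tau)/f(u)$. It shows that the type of $y^+$ is the image of $u$ under (3.3), which proves (i) by induction. If $u$ is a corner, then $W=u_I$ and $\tau(u)=\frac12$, so $\hat u(y^+)\to u$.

*Step 5: arbitrarily many iterations.* Let $B$ be a compact neighbourhood of $u^*$, in the domain of $J$, on which $u^*$ is the only minimiser. We claim that, for some $\epsilon>0$ and all large $n$, the set
$$\{y:\hat u(y)\in B,\ \hat t(y)\le J(u^*)+\epsilon\}$$
is mapped into itself by (2.2). If not, since $\hat t$ does not increase, there is a subsequence of partitions with
$$\hat u(y)\in B,\qquad\limsup\hat t(y)\le J(u^*),\qquad\hat u(y^+)\notin B.$$
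By Step 2 this subsequence has type $u^*$. Step 4 then gives $\hat u(y^+)\to u^*$, a contradiction.

By (i), for a large fixed $m$, $y^m$ lies in this set for all large $n$. Hence $\hat u(y^{m_n})\in B$ eventually. Also $\limsup\hat t(y^{m_n})\le\lim_mJ(u^m)=J(u^*)$. Step 2 now proves (ii).

### A.2 Properties of the recursion and of the random start

Write $u=\Phi(x)$, and regard $J$, $f$ and $\tau$ also as functions of $x\in\mathbb R^K$. Recursion (3.3) becomes
$$x^+=T(x)=\{\Phi(x)-\tau\}/f.$$
The map $T$ is analytic and odd, and it preserves the strict order of the coordinates. The centre is the fixed point $x=0$, where $J=1-2/\pi$.

By the Cauchy–Schwarz inequality, $\varphi^2<\Phi(1-\Phi)$, so $J>0$ except at the corners. Also $1-J=(|u-\bar u|^2+f^2)/\{\bar u(1-\bar u)\}>0$.

**Lemma 1.** *(a) The fixed points of $T$ are the critical points of $J$, and $J(x^+)<J(x)$ elsewhere.*

*(b) Each corner is an attractor, and each orbit converges to a corner or to a fixed point.*

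*(c) A fixed point is an attractor if all nearby orbits converge to it. It is also an attractor if it is isolated and is a local minimiser of $J$.*

*(d) At a nonzero fixed point, $x$ has both positive and negative coordinates, and the $\varphi(x_k)$'s are not all equal.*

*Proof.* (a) Since $\partial f/\partial u_k=-\rho_kx_k$, we have
$$x_k^+-x_k=-\frac{\bar u(1-\bar u)}{2\rho_kf}\,\frac{\partial J}{\partial u_k}.\tag{A.4}$$
Let $\Pi$ be the $L_2$ projection onto the variables $b_I+\beta G$. Put $Y=1\{x_I+G>0\}$, $W=\Pi Y=u_I+fG$ and $\delta=1\{W>\tau\}-Y$. Then
$$R(u)=EY-EW^2,\qquad R(u^+)=E(Y+\delta)-E(W+\Pi\delta)^2.$$
Expanding gives
$$\overline{u^+}\big(1-\overline{u^+}\big)\{J(u)-J(u^+)\}=2E\{(W-\tau)\delta\}+E(\Pi\delta)^2-J(u)(E\delta)^2.$$
Now $(W-\tau)\delta\ge0$ and $E(\Pi\delta)^2\ge|u^+-u|^2\ge(E\delta)^2$. Hence
$$J(u)-J(u^+)\ge4\{1-J(u)\}\,|u^+-u|^2.\tag{A.5}$$

(b) At distance $d$ from a corner, $f=O(d^{1/2})$ and $\tau=\frac12+o(1)$. Thus $u^+$ is at distance $o(d)$, and corners are attractors.

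By concavity, $f\le\varphi\{\Phi^{-1}(\bar u)\}$, so $J\to1$ as $\bar u\to0$ or $1$. By (A.5), no orbit accumulates there. If an orbit does not converge to a corner, it therefore stays away from $\{0,1\}^K$. Then $f$ is bounded below along the orbit, and $x^m$ is bounded. By (A.4) and (A.5), there are $c,C>0$ such that
$$J(x^m)-J(x^{m+1})\ge c|x^{m+1}-x^m|^2,\qquad|\nabla J(x^m)|\le C|x^{m+1}-x^m|.$$
A bounded sequence satisfying these inequalities for a real analytic function converges (Absil et al., 2005, Theorem 3.2). Its limit is a fixed point.

(c) The first statement follows from (a). For the second, an isolated critical point that is a local minimiser is a strict one. Choose a closed ball around it in which it is the only minimiser and the only fixed point. By (a) and continuity of $T$, small sublevel sets of $J$ in this ball are invariant. Now apply (b).

(d) As in section 2.2, $\tau$ is the midpoint of the two conditional means of $W$ given $Y$. At a fixed point, $V=x_I+G=(W-\tau)/f$, so
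$$E(V\,|\,V>0)+E(V\,|\,V<0)=0.$$
Both $E(t+G\,|\,t+G>0)$ and $E(t+G\,|\,t+G<0)$ increase strictly in $t$, their derivatives being conditional variances. Thus the displayed sum is positive if $x\ne0$ has no negative coordinate, and negative if it has no positive coordinate.

If the $\varphi(x_k)$'s were all equal, the coordinates would take the two values $\pm a$, with $a>0$. Subtracting their fixed point equations would give $f=\Psi(a)/a>\varphi(a)=f$. ∎

**Lemma 2.** *Condition on a data sequence as in A.1, and let $S_n$ be as in Theorem 1. A run can end at each attractor. If Lebesgue-almost every orbit converges to a member of a finite set $\mathcal A$ of attractors, then the final $(\hat u,\hat t)$ approaches $\{(u,J(u)):u\in\mathcal A\}$ in probability.*

*Proof.* Relabel the populations in $\mathcal K$ as $1,\ldots,K$. The two starting curves converge in law to independent draws $X',X''$ from their mixture. By Skorokhod's representation we may take this convergence to be almost sure. Theorem 1 then applies, with
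$$x_k^0=\frac{\nu_k(\psi)-M(\psi)}{\sigma_Z(\psi)},\qquad\psi=X'-X'',\quad M=\tfrac12(X'+X'').$$
It suffices to show that $x^0$ has a density and full support.

Given the labels of $X'$ and $X''$, the elements $\psi$ and $M$ are independent Gaussian, with covariances $2\kappa$ and $\kappa/2$. They have full support. The map $(\psi,M)\mapsto x^0$ is continuous for $\psi\ne0$, and has dense range by (A.2). So $x^0$ has full support.

By (3.2), $N=(\nu_k(\psi)-\nu_K(\psi))_{k<K}$ is a nondegenerate normal vector. Given $N$, $\sigma_Z(\psi)^2$ is the squared norm of a Gaussian element with nonzero covariance, and so has a density. Hence $(x_k^0-x_K^0)_{k<K}=N/\sigma_Z(\psi)$ has a density. Finally, given $\psi$, $x_K^0$ is normal with variance $\frac12$. ∎

The law of $x^0$ does not depend on the data sequence, so Lemma 2 also holds unconditionally.

We next expand $T$ near the origin. Taylor's formula and the identity $\overline{x^+}=(1-J)(\bar u-\frac12)/f$ give
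$$x_k^+-x_l^+=(x_k-x_l)\big\{1+\tfrac12|x|^2-\tfrac16(x_k^2+x_kx_l+x_l^2)+O(|x|^4)\big\},\tag{A.6}$$
$$\overline{x^+}=\{2/\pi+O(|x|^2)\}\big(\bar x-\overline{x^3}/6\big)+O(|x|^5).\tag{A.7}$$

**Lemma 3.** *Put $v=x-\bar x$.*

*(a) Along an orbit that converges to $0$ and has $v\ne0$, we have $\bar x/|v|\to0$.*

*(b) If $K\geq2$ and $\rho_{\max}>q_0$, the origin is an attractor.*

*Proof.* (a) By (A.6), $|v^+|=\{1+o(1)\}|v|$. By (A.7), $|\overline{x^+}|\le\{2/\pi+o(1)\}|\bar x|+o(|v|)$. The claim follows because $2/\pi<1$.

(b) Let $q=\rho_{\max}$ and $p=1-q$. Suppose that $|v|=1$, and let $a$ be the coordinate of $v$ with weight $q$. Both $v-a$ and $v^2-a^2$ vanish outside a set of weight $p$. The Cauchy–Schwarz inequality gives
$$a^2\le p(1+a^2),\qquad(1-a^2)^2\le p\{\overline{v^4}-1+(1-a^2)^2\}.$$
Therefore $\overline{v^4}\ge1+(q/p)(1-p/q)^2=(pq)^{-1}-3>3$.

For general $v$, use $|v|^2=\frac12\sum_{k,l}\rho_k\rho_l(x_k-x_l)^2$ together with (A.6) and (A.7), to obtain
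$$|x^+|^2-|x|^2=-(1-4/\pi^2)\bar x^2+|v|^4-\tfrac13\overline{v^4}+O(|\bar x||x|^3+|x|^6).$$
Since $2|\bar x||x|^3\le\epsilon\bar x^2+\epsilon^{-1}|x|^6$, the right side is at most $-c|x|^4$ near $0$, for some $c>0$. Thus all nearby orbits converge to $0$, and Lemma 1(c) applies. ∎

### A.3 Proof of Theorem 2

In Steps 1 to 4 we assume that $\rho_{\max}\le q_0$, that is, $\rho_1\rho_2\ge1/6$. Steps 1 and 2 show that the origin is the only fixed point.

*Step 1: constraints on a nonzero fixed point.* By Lemma 1(d) and symmetry, we may take its coordinates to be $a$ and $-b$, with $a>b>0$. Let $p\ge p_0$ be the weight of $a$, and put
$$\Delta=a+b,\qquad s=b/\Delta<\tfrac12,\qquad\lambda=\Psi(b)/\{\Psi(a)+\Psi(b)\}.$$
The fixed point equations $fx_k=\Psi(x_k)-J(\bar u-\frac12)$ become
$$f\Delta=\Psi(a)+\Psi(b),\qquad\lambda-s=J(\lambda-p).\tag{A.8}$$
Since $\Psi(t)/t$ decreases strictly for $t>0$, we have $\lambda>s$. Since $0<J<1$, it follows that $s>p\ge p_0$.

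We show that $J\le\frac12$. This is equivalent to $\overline{u(1-u)}\le f^2(2+\rho_1\rho_2\Delta^2)$. For independent standard normal $G_1,G_2$,
$$4\Phi(t)\{1-\Phi(t)\}=P(\max|G_i|>|t|)\le P(G_1^2+G_2^2>t^2)=e^{-t^2/2}.$$
Hence $\overline{u(1-u)}\le(\pi/8)^{1/2}f$, and it suffices to prove that $f(2+\Delta^2/6)\ge(\pi/8)^{1/2}$.

Because $\int_0^1(v-s)^2dv=\frac13-s(1-s)\le\frac16$, Jensen's inequality gives, for $t>0$,
$$N(t)\equiv\Psi(st)+\Psi\{(1-s)t\}=t\int_0^1\varphi\{t(v-s)\}\,dv\ge t\varphi(t/\sqrt6).$$
The function $N$ is increasing, and $N(\Delta)=f\Delta$. If $\Delta\le\sqrt6$, then $f(2+\Delta^2/6)\ge3\varphi(1)$, because $(2+t^2)\varphi(t)$ decreases for $t\ge0$. If $\Delta>\sqrt6$, then
$$f(2+\Delta^2/6)\ge\sqrt6\,\varphi(1)\,(2/\Delta+\Delta/6)\ge2\sqrt2\,\varphi(1).$$
Both bounds exceed $0.68$, whereas $(\pi/8)^{1/2}<0.63$. Thus $J\le\frac12$, and (A.8) yields
$$\lambda\le2s-p\le s+d,\qquad\text{where }d=s-p_0>0.\tag{A.9}$$

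*Step 2: incompatible bounds on $d$.* Put
$$\gamma=\Delta^2/2,\quad\ell=1-2s,\quad z=\gamma\ell,\quad\omega=1-e^{-z},\quad h(v)=v(v-2s).$$
Then $0<\ell<1/\sqrt3$, so $\gamma\ge\sqrt3z$. Also $h\le\ell$ on $[0,1]$, and $\varphi\{\Delta(v-s)\}=\varphi(b)e^{-\gamma h(v)}$. By (A.8) and the definition of $f$,
$$\int_0^1e^{-\gamma h}=f/\varphi(b)=1-p\omega\le1-p_0\omega.\tag{A.10}$$

For the lower bound, (A.9) and (A.10) give
$$s+\tfrac23\gamma s^3=\int_0^s(1-\gamma h)\le\int_0^se^{-\gamma h}=\lambda\int_0^1e^{-\gamma h}\le(s+d)(1-p_0\omega).$$
Therefore
$$d\ge p_0^2\,\omega+(2/\sqrt3)p_0^3\,z>0.044\,\omega+0.01\,z.\tag{A.11}$$

For the upper bound we use, as in Bennett (1962), that $(e^{-t}-1+t)/t^2$ decreases on $\mathbb R$. Since $\gamma h\le z$,
$$e^{-\gamma h}\ge1-\gamma h+(h/\ell)^2(z-\omega).$$
Direct calculation gives
$$\int_0^1h=\tfrac13-s=p_0\ell-d/\sqrt3,\qquad\int_0^1h^2=\tfrac15-s+\tfrac43s^2=\tfrac18\ell^2+\tfrac56\big(s-\tfrac3{10}\big)^2.$$
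Substituting in (A.10), we find that $zd\le\gamma d/\sqrt3\le(p_0-\frac18)(z-\omega)$. The inequality $\coth t\le1/t+t/3$, at $t=z/2$, gives $1/\omega-1/z\le\frac12+z/12$. Hence
$$d\le\big(p_0-\tfrac18\big)\big(\omega/2+z/12\big)<0.044\,\omega+0.01\,z,$$
because $p_0-\frac18<0.087$. This contradicts (A.11), so there is no nonzero fixed point.

*Step 3: no orbit with $x_1\ne x_2$ converges to the origin.* Suppose that one does. Now write $p=\rho_1$, $q=\rho_2$ and $\Delta=x_1-x_2$. By Lemma 3(a), $\bar x=o(\Delta)$.

Let $U$ be uniform on $[-p,q]$, and let $B$ equal $q$ or $-p$ with probabilities $p$ and $q$. Then
$$\Delta^+/\Delta=E\varphi(\bar x+\Delta U)\big/E\varphi(\bar x+\Delta B).$$
By Taylor expansion, $\Delta^+/\Delta-1$ has the sign of
$$\big(pq-\tfrac16\big)\Delta^2-\tfrac12(q-p)\bar x\Delta+\tfrac18(EU^4-EB^4)\Delta^4+O(|\bar x\Delta^3|+\Delta^6).\tag{A.12}$$
If $pq>\frac16$, this is eventually positive.

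If $pq=\frac16$, then $(q-p)^2=\frac13$, $EU^4=\frac{11}{180}$ and $EB^4=\frac1{12}$. By (A.7), $\zeta=\bar x/\Delta^3$ satisfies
$$\zeta^+=\{2/\pi+o(1)\}\{\zeta-pq(q-p)/6\}+o(1).$$
Thus $\zeta\to-pq(q-p)/\{3(\pi-2)\}$, and (A.12) equals
$$\Big\{\frac1{108(\pi-2)}-\frac1{360}+o(1)\Big\}\Delta^4,$$
which is again eventually positive. In both cases $|\Delta|$ eventually increases, a contradiction.

By Lemma 1(b), every orbit with $x_1\ne x_2$ therefore converges to a corner. Theorem 1 and Lemma 2 give the statements about runs in (i).

*Step 4: monotonicity of $g$.* Let
$$L(x)=1-\operatorname{corr}^2\big(x_I+G,\ 1\{x_I+G>0\}\big).$$
Then $g(\Delta)=\min\{L(x):x_1-x_2=\Delta\}$, which defines an even continuous function on $\mathbb R$. The minimum is attained, because $L\to1$ as $|\bar x|\to\infty$ with $\Delta$ bounded. The reassignment and regression steps give $L(x^+)\le J(x)\le L(x)$. The normal law has a unique optimal threshold, at its mean, so $g(0)=1-2/\pi$.

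Suppose that $g$ has a local minimum at $\Delta\ne0$. Let $x$ attain it, and put $Y=1\{x_I+G>0\}$. For every $\Delta'$,
$$g(\Delta')\le1-\operatorname{corr}^2(\Delta'1\{I=1\}+G,\ Y),$$
with equality at $\Delta'=\Delta$. So $\Delta$ is a local maximiser of this squared correlation, whose only local maximiser is the regression direction $(u_1-u_2)/f$. Hence $x^+-x$ is a constant vector. Because the threshold is optimal, it is the midpoint of the cluster means, so this constant is zero. This contradicts Step 2.

Suppose instead that $g$ has a local minimum at $0$. Then $J(x)\ge L(x^+)\ge1-2/\pi$ near the origin. By Step 2 and Lemma 1(c) the origin is an attractor, contradicting Step 3.

Thus the minimum of $g$ over any interval $[-\Delta,\Delta]$ is attained only at its endpoints. It follows that $g$ decreases strictly on $[0,\infty)$.

*Step 5: proof of (ii).* If $\rho_{\max}>q_0$, the origin is an attractor by Lemma 3(b), and Lemma 2 shows that a run can end there. The facts in the first paragraph of Step 4 hold for all proportions. They imply that points $x$ attaining $g(\Delta)$ tend to $0$ as $\Delta\to0$. Hence, for small $\Delta>0$,
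$$g(\Delta)=L(x)\ge J(x)>1-2/\pi=g(0).$$

### A.4 Proof of Theorem 3

Part (ii) follows from Lemmas 1(b), 2 and 3(b). For (i), assume that $\rho_{\max}\le\frac12$. By Lemmas 1(b) and 2, it suffices to show that almost no orbit converges to a fixed point.

*Step 1: nonzero fixed points are unstable.* Write $\varphi_k=\varphi(x_k)$. At a fixed point, the Hessian of $J$ with respect to $u$ is a positive multiple of the quadratic form
$$\mathcal Q(h)=\sum_k\rho_k(f/\varphi_k-1)h_k^2-\big(\overline{xh}\big)^2+J\,\bar h^2.\tag{A.13}$$
If $x\ne0$, Lemma 1(d) provides an index $l$ with $\varphi_l>f$. Put $q=\rho_l$, and
$$A=\frac{1-q}{q}\ge1,\qquad b=\frac1{1-q}\sum_{k\ne l}\rho_k\varphi_k,\qquad\sigma=q(\varphi_l-f)=(1-q)(f-b)>0.$$
Take $h_l=A\varphi_l$, and $h_k=-\varphi_k$ for $k\ne l$. By concavity of $t\mapsto(f-t)t$, the first term of (A.13) is at most $\sigma(b-A^2\varphi_l)$. Also $\bar h^2=\sigma A(\varphi_l-b)>0$. Since $J<1$,
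$$\mathcal Q(h)<\sigma(b-A^2\varphi_l)+\sigma A(\varphi_l-b)=-\sigma(A-1)(A\varphi_l+b)\le0.$$

By (A.4), the Jacobian of $T$ at $x$ is similar to $\mathrm{Id}-D^{1/2}(\nabla_u^2J)D^{1/2}$, for a positive diagonal matrix $D$. It is therefore diagonalisable over $\mathbb R$, and has an eigenvalue greater than one.

*Step 2: these points attract only a null set.* The argument is standard; compare Lee et al. (2016) and Panageas and Piliouras (2017). At such a fixed point write $\mathbb R^K=E_1\oplus E_2$, according as the eigenvalues have modulus greater than one or not. Use the maximum norm in an eigenbasis.

Consider two points in a small closed ball about the fixed point. If the $E_1$ component of their difference is at least as large as the $E_2$ component, then the same is true of their images. Moreover, the $E_1$ component grows by at least a fixed factor greater than one. So two distinct points whose orbits stay in the ball cannot differ by an element of $E_1$. By Fubini's theorem, the closed set of points whose orbits stay in the ball is null.

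The interiors of countably many such balls cover the nonzero fixed points. Preimages under $T$ of null sets are null, because the Jacobian determinant of $T$ is analytic and, by (A.6) and (A.7), equals $2/\pi$ at the origin. The claim follows.

*Step 3: no orbit with distinct coordinates converges to the origin.* Label the populations so that $x_1<\cdots<x_K$; this order is preserved by $T$. Choose $j$ for which $\alpha=\rho_1+\cdots+\rho_j$ is nearest to $\frac12$, and put $\beta=1-\alpha$. Then
$$\alpha,\beta\ge\tfrac14,\qquad2\beta+\rho_j\ge1,\qquad2\alpha+\rho_{j+1}\ge1.$$
We claim that, if $v$ is nondecreasing with $\bar v=0$ and $|v|=1$, then $a=v_j$ and $b=v_{j+1}$ satisfy
$$a^2+ab+b^2<3.\tag{A.14}$$
By symmetry we may assume that $a+b\ge0$.

If $a\le0$, Cantelli's inequality gives $a^2+ab+b^2\le b^2\le\alpha/\beta\le3$. If $b^2=3$, equality in Cantelli's inequality forces $a=-1/b$, and then the first inequality is strict.

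If $a>0$, the coordinates before the $j$th have total weight at most $\beta$, and weighted sum at most $-(\rho_ja+\beta b)$. Hence
$$1\ge\rho_ja^2+\beta b^2+\frac{(\rho_ja+\beta b)^2}{\beta}>\rho_ja^2+2\beta b^2\ge\frac{a^2+b^2}2\ge\frac{a^2+ab+b^2}3.$$
This proves (A.14). By compactness it holds with $3-\epsilon$ in place of $3$, for some $\epsilon>0$.

If the orbit converged to the origin, Lemma 3(a) and (A.6) would now show that $x_{j+1}-x_j$ eventually increases. This is impossible, and (i) follows.

*Step 4: proof of (iii).* For small $a>0$, put
$$w=\frac{\varphi(0)-\Psi(a)/a}{\varphi(0)-\varphi(a)}=\frac13+\frac{a^2}{30}+O(a^4).$$
Take proportions $(w/2,1-w,w/2)$, so that $\rho_{\max}<\frac23$. At $x=(-a,0,a)$ we have $f=\Psi(a)/a$ and $\tau=\frac12$, so $x$ is a fixed point. By symmetry, $\mathcal Q$ has no cross terms between odd and even vectors.

For the odd vector $h=(-1,0,1)$, the expansion $f/\varphi(a)=1+a^2/3+a^4/15+O(a^6)$ gives
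$$\mathcal Q(h)=w\{f/\varphi(a)-1-wa^2\}=w\{a^4/30+O(a^6)\}>0.$$
For even vectors $h=(h_1,h_0,h_1)$,
$$\mathcal Q(h)=\sigma\{h_1^2/\varphi(a)-h_0^2/\varphi(0)\}+J\bar h^2,\qquad\sigma=w\{f-\varphi(a)\}>0.$$
As $a\to0$, $\sigma\to0$ and $J\to1-2/\pi$. The form in braces tends to $(h_1^2-h_0^2)/\varphi(0)$. This is positive definite on the line $h_1=-2h_0$, which is the limit of the line $\bar h=0$.

Hence $\mathcal Q$ is positive definite for small $a$, and $x$ is an attractor by Lemma 1(c). By Lemma 2 a run can end at $\Phi(x)$, which is not a corner.

### A.5 Proof of Theorem 4

Condition on a data sequence as in A.1. Consider a run on sets $S_n$ that differ in $o(n)$ elements from $\{i\le n:I_i\in\mathcal K\}$.

If $\mathcal K$ has at least two elements, the renormalised proportions satisfy the hypothesis of Theorem 2(i) or of Theorem 3(i). By A.3 and A.4, almost every orbit converges to a corner. Lemma 2 shows that the final $\hat t$ tends to zero in probability, so the split is accepted with probability tending to one. Its two parts differ in $o_P(n)$ elements from the unions of the populations in two nonempty complementary subsets of $\mathcal K$.

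If $\mathcal K$ has one element, there are no corners, and by Lemma 1(d) the origin is the only fixed point. By Lemma 1(b) and (c), it is an attractor to which every orbit converges. The final $\hat t$ therefore tends in probability to $1-2/\pi>1/4$, and the split is rejected with probability tending to one.

These conclusions hold for every such sequence $S_n$. Consequently, for any $\epsilon_n\to0$, they hold uniformly over sets that differ from a union of populations in at most $\epsilon_nn$ elements. Each run uses fresh randomness, so they apply to the random sets produced by earlier runs. By induction, with probability tending to one the procedure accepts $K-1$ splits and rejects $K$. Each resulting cluster differs from a single population in $o_P(n)$ elements.
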